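# Solving the OSCAR and SLOPE Models Exactly at a Cost Independent of Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Jacobian in the semismooth Newton method of Luo, Sun, Toh and Xiu for OSCAR and SLOPE is built from a signed permutation, which has $2^nn!$ possible values, and a block averaging matrix, which has $2^n$. This paper asks which of the two makes the models hard to solve exactly, and shows that it is the second. Suppose that the weights are positive and strictly decreasing. Given the block matrix, the permutation and the exact dual solution can be computed with polynomially many arithmetic operations, whatever the entries of the design and the response. Given the permutation instead, OSCAR remains as hard as linear programming. Two further results need no advance information. With Benjamini–Hochberg weights, SLOPE is solvable in strongly polynomial time on every data set, for all but an exponentially small fraction of false discovery levels. With arbitrary weights, it is solvable in strongly polynomial time whenever some solution has a bounded number of clusters.

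**Keywords:** OSCAR, SLOPE, Generalized Jacobian, Strongly Polynomial Algorithm, Ellipsoid Method

## 1. Introduction

Sorted $\ell_1$ penalties select variables and merge the selected ones into clusters of equal magnitude. Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the SLOPE model of Bogdan et al. (2015) is

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\|Ax-b\|^2+\kappa_\lambda(x),\qquad \kappa_\lambda(x):=\sum_{i=1}^n\lambda_i|x|^\downarrow_i. \tag{1}$$

Here $\lambda_1\ge\dots\ge\lambda_n\ge0$, $\lambda_1>0$, and $|x|^\downarrow$ lists the magnitudes of $x$ in non-increasing order. The OSCAR model of Bondell and Reich (2008) has $\lambda_i=w_1+w_2(n-i)$. The Benjamini–Hochberg (BH) weights at false discovery level $q$ are $\lambda_i(q)=\Phi^{-1}(1-iq/(2n))$, where $\Phi$ is the standard normal distribution function.

Many fast solvers exist (see Larsson et al., 2025), but their guarantees depend on the numbers in $A$ and $b$. For example, the rate of the augmented Lagrangian method of Luo et al. (2018) involves an error bound modulus; Chaudhry et al. (2026) give recent estimates of such constants. Interior point methods apply to the compact formulation of Goemans (2015), with operation counts that grow with the bit length of the data. Exact path algorithms (Takahashi and Nomura, 2020; Nomura, 2020) pay for every breakpoint. When $m$ and $n$ both grow, the data-independent bounds known to me are superpolynomial, such as those of randomized pivoting (Gärtner, 1995).

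Luo et al. write their generalized Jacobians as $M=\pi^{-1}P\pi$. The signed permutation $\pi$ records signs and ranks, and the block matrix $P$ records only the sizes of the clusters. When $A=I$, one sorts to find $\pi$ and then pools to find $P$. For a general design both are unknown. *Which factor carries the difficulty?*

Put $\lambda_{n+1}=0$ and $\delta=\min_{i\le n}(\lambda_i-\lambda_{i+1})$. The following bounds omit the $O(mn^2)$ cost of forming $A^\top A$, and are uniform in $A$ and $b$.

- If $\delta>0$ and $P$ is given, then $\pi$ can be found in $\operatorname{poly}(n,\log(\lambda_1/\delta))$ operations (Corollary 5).
- A problem having a solution with $r$ clusters can be solved in $(n+1)^r\operatorname{poly}(n,\log(\lambda_1/\delta))$ operations, and in $(n+1)^{O(r+1)}$ operations for arbitrary weights (Theorem 7). There are already $3^n-1$ patterns with one cluster.
- With BH weights, $\operatorname{poly}(n,k)$ operations suffice outside a set of levels $q$ of measure $2^{-k}$, regardless of the number of clusters (Theorem 8).
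- If $\pi$ is given, OSCAR is still as hard as linear programming, even when the solver may choose $(w_1,w_2)$ from a large square (Theorem 10).

The method uses the principle of Tardos (1986) that approximate information can fix a constraint exactly. Its extension to quadratic programs by Granot and Skorin-Kapov (1990) depends on the encoding length of the Hessian. The closest results without such a dependence require integral or rational solutions of small size (Grötschel et al., 1988; Chubanov, 2012; Jiang, 2022). Here the Hessian and the solution are arbitrary. Exact minimization over a small neighborhood, used in Section 3.3, is the ball oracle idea studied by Carmon et al. (2020). Theorem 8 is related to smoothed analysis (Spielman and Teng, 2004) and to the right-hand side perturbations of Kelner and Spielman (2006), but it randomizes only one tuning parameter.

Section 2 describes the two factors in dual terms. Section 3 presents the method and its analysis, Section 4 applies it, and Section 5 concludes. Two technical proofs are in the appendices.

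## 2. The two factors of the generalized Jacobian

Write $Q=A^\top A$, $c=A^\top b$, $[n]=\{1,\dots,n\}$ and $\Lambda_j=\lambda_1+\dots+\lambda_j$. Let $\mathcal S_j$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $j$ nonzero entries, and let

$$\|z\|_{(j)}:=\sum_{i\le j}|z|_i^\downarrow=\max_{s\in\mathcal S_j}\langle s,z\rangle .$$

The norm $\kappa_\lambda$ is the support function of $C_\lambda=\{z:\|z\|_{(j)}\le\Lambda_j,\ j\in[n]\}$. Thus $x$ solves (1) if and only if

$$z:=c-Qx\in C_\lambda\quad\text{and}\quad\langle z,x\rangle=\kappa_\lambda(x), \tag{2}$$

which can be tested by sorting. All solutions have the same $Ax$, and hence the same $z$, denoted $z^*$. Define the *slacks* $\nu_j=\Lambda_j-\|z^*\|_{(j)}\ge0$.

A signed permutation matrix $\pi$ *sorts* $x$ if $\pi x=|x|^\downarrow$. Let $s_j(\pi)=\pi^{-1}(1,\dots,1,0,\dots,0)^\top\in\mathcal S_j$ and $Bx=(x_1-x_2,\dots,x_{n-1}-x_n,x_n)^\top$. Let $J(x)$ be the support of $\gamma=B|x|^\downarrow$. Then $|J(x)|$ is the number of *clusters* of $x$, meaning its distinct nonzero magnitudes. If $\pi$ sorts $x$, then

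$$x=\sum_{j\in J(x)}\gamma_js_j(\pi),\qquad \kappa_\lambda(x)=\sum_{j\in J(x)}\gamma_j\Lambda_j. \tag{3}$$

For a solution $x^*$ sorted by $\pi$, (2) and (3) give

$$\langle s_j(\pi),z^*\rangle=\Lambda_j,\qquad j\in J(x^*). \tag{4}$$

Consider now a generalized Jacobian $M=\pi^{-1}P\pi$ of $\operatorname{Prox}_{\kappa_\lambda}$ at $x^*+z^*$, as defined by Luo et al. (2018, equations (5) and (7)). Here $\pi$ sorts $x^*$, and $P$ is the orthogonal projection onto $\{v:(Bv)_j=0,\ j\in\Gamma\}$. The set $\Gamma$ is disjoint from $J(x^*)$ and contains the support of $B^{-\top}(\pi z^*-\lambda)$. Knowing $P$ therefore means knowing a set $X=[n]\setminus\Gamma$ with

$$J(x^*)\subseteq X,\qquad \langle s_j(\pi),z^*\rangle=\Lambda_j\quad(j\in X). \tag{5}$$

The matrix $M$ projects onto the span of the $s_j(\pi)$, $j\in X$. Its least possible rank is the number of clusters of $x^*$.

**Lemma 1** *Let $x^*$ be a solution with the fewest clusters, let $J=J(x^*)$, and write (3) as $x^*=S\gamma_J$. Then $AS$ is injective and $S^\top QS\gamma_J=S^\top c-\Lambda_J$.*

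**Proof.** The equation is (4). Suppose that $ASv=0$ with $v\neq0$. Then $\Lambda_J^\top v=\langle z^*,Sv\rangle=0$, so $S(\gamma_J+tv)$ is optimal whenever $\gamma_J+tv\ge0$. For some such $t$ a coordinate vanishes, which gives a solution with fewer clusters. ∎

The next lemma is a dual form of the effect of the gap $\delta$ observed by Figueiredo and Nowak (2014).

**Lemma 2** *If $z\in C_\lambda$ and $s,s'\in\mathcal S_j$ are distinct, then $\langle s+s',z\rangle\le2\Lambda_j-\delta$.*

**Proof.** Put $\Lambda_0=0$ and $\Lambda_i=\Lambda_n$ for $i>n$. This sequence is nondecreasing and concave. The vector $s+s'$ has $a\le j-1$ entries of magnitude two, and at most $2j-a$ nonzero entries. Hence

$$\langle s+s',z\rangle\le\kappa_\lambda(s+s')\le\Lambda_a+\Lambda_{2j-a}\le\Lambda_{j-1}+\Lambda_{j+1}\le2\Lambda_j-\delta.\qquad∎$$

## 3. An exact dual method

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. All algorithms below are deterministic. *Strongly polynomial* means that the number of operations is polynomial in the dimensions and that, on rational input, all intermediate numbers have polynomial length.

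### 3.1 The algorithmic framework

Let $Q^+$ be the pseudoinverse of $Q$. The function

$$\psi(z)=\tfrac12\langle z-c,Q^+(z-c)\rangle$$

is strictly convex on $\operatorname{Range}Q$, which contains $c$ and $z^*$. For an affine subspace $E\subseteq\operatorname{Range}Q$ and a set $I\subseteq[n]$, define

$$D(E,I)=\{z\in E:\|z\|_{(j)}\le\Lambda_j,\ j\in I\}.$$

---

**Algorithm 1:** An exact dual method for (1)

Given $X\subseteq[n]$ and $0<\varepsilon\le\delta$, set $E=\operatorname{Range}Q$ and $I=X$.

**Step 1.** Compute the minimizer $\hat z$ of $\psi$ on $E$. If $\hat z\in D(E,I)$, go to Step 3.

**Step 2.** Find $j\in I$ and $s\in\mathcal S_j$ with $\langle s,z^*\rangle>\Lambda_j-\varepsilon$. Replace $E$ by $\{z\in E:\langle s,z\rangle=\Lambda_j\}$, remove $j$ from $I$, and go to Step 1.

**Step 3.** Find $\hat\pi$ sorting $\hat z$. Let $S$ have the columns $s_j(\hat\pi)$ for those $j\in X$ with $\|\hat z\|_{(j)}=\Lambda_j$. Solve $QS\gamma=c-\hat z$, and return $\hat z$, $\hat\pi$ and $\hat x=S\gamma$.

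---

Step 2 refers to the unknown $z^*$. Section 3.3 proves that it can nevertheless be carried out.

**Proposition 3** *Suppose that $z^*$ minimizes $\psi$ on $D(E,I)$ and that $\hat z\notin D(E,I)$. Then a pair $(j,s)$ as in Step 2 can be found in $\operatorname{poly}(n,\log(\lambda_1/\varepsilon))$ operations.*

### 3.2 Complexity theory

Assume $\delta>0$. If $\nu_j=0$, then by Lemma 2 there is exactly one $s_j^*\in\mathcal S_j$ with $\langle s_j^*,z^*\rangle=\Lambda_j$. Consider the following conditions on $X$ and $\varepsilon$.

(A) $X\supseteq J(x^*)$ for some solution $x^*$.

(B) For each $j\in X$, either $\nu_j=0$ or $\nu_j\ge\varepsilon$.

(C) The vectors $As_j^*$ with $j\in X$ and $\nu_j=0$ are linearly independent.

**Theorem 4** *Let $0<\varepsilon\le\delta$. Under (A) and (B), Algorithm 1 returns $\hat z=z^*$ after $O(mn^2)+\operatorname{poly}(n,\log(\lambda_1/\varepsilon))$ operations. If (C) also holds, then $\hat x=x^*$.*

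**Proof.** The invariant is that $E$ is cut out of $\operatorname{Range}Q$ by the equations $\langle s_j^*,z\rangle=\Lambda_j$, $j\in X\setminus I$, all of which have $\nu_j=0$. It holds initially.

Under the invariant, $z^*\in D(E,I)$. By (A), every $z\in D(E,I)$ satisfies $\langle s_j^*,z\rangle\le\Lambda_j$ for $j\in J(x^*)$. Since $z-z^*\in\operatorname{Range}Q$, equations (3) and (4) give

$$\langle\nabla\psi(z^*),z-z^*\rangle=\langle x^*,z^*-z\rangle=\sum_{j\in J(x^*)}\gamma_j\bigl(\Lambda_j-\langle s_j^*,z\rangle\bigr)\ge0.$$

Thus $z^*$ is the unique minimizer of $\psi$ on $D(E,I)$. If $\hat z\in D(E,I)$, then $\hat z=z^*$.

Otherwise Proposition 3 supplies $(j,s)$. Then $\nu_j<\varepsilon$, so $\nu_j=0$ by (B). Since $\langle s+s_j^*,z^*\rangle>2\Lambda_j-\delta$, Lemma 2 gives $s=s_j^*$. The invariant is preserved, and Step 2 is executed at most $n$ times.

In Step 3 the columns of $S$ are the $s_j^*$ with $j\in X$ and $\nu_j=0$. Their span contains $x^*$, and $Qx^*=c-z^*$. Under (C) the matrix $QS$ is injective, so $\hat x=x^*$. ∎

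**Corollary 5 (The permutation can be recovered)** *Let $\delta>0$, and let $M=\pi^{-1}P\pi$ be a generalized Jacobian at $x^*+z^*$. Given $A,b,\lambda$ and $P$, one can compute $M$, a signed permutation sorting $x^*$, and the dual solution $Ax^*-b$ in $O(mn^2)+\operatorname{poly}(n,\log(\lambda_1/\delta))$ operations. If $A$ is injective on $\operatorname{Range}M$, one also obtains $x^*$.*

**Proof.** By (5), the set $X$ determined by $P$ satisfies (A) and (B) with $\varepsilon=\delta$. The injectivity assumption is (C). For $j\in X$ we have $s_j(\hat\pi)=s_j^*=s_j(\pi)$. Hence $\hat\pi$ sorts $x^*$ and $M=\hat\pi^{-1}P\hat\pi$. Finally, $Ax^*=AQ^+(c-z^*)$. ∎

### 3.3 A cutting plane method for the essential subproblem

We use two standard facts (Grötschel et al., 1988, Chapter 6). First, rational linear programs are solvable in polynomial time. Second, suppose that an oracle answers every query in $\mathbb Q^h$ with a violated rational inequality of encoding length at most $\beta$. Then the ellipsoid method, in time $\operatorname{poly}(h,\beta)$, collects answers that form an infeasible system.

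**Lemma 6** *Let $h\le n$, let $t^*\in K=[-n,n]^h$ be unknown, and let $\rho\le1$ be a power of two. Suppose that for each rational $t\in K$ an oracle returns a real affine function $\ell$ with $\|\nabla\ell\|_1\le1$ and $\ell(t^*)\ge0$, labeled as one of:*

- *a cut, in which case $\ell(t)\le-\rho$;*
- *a candidate, in which case $\ell(t)\le\rho$.*

*Then $\operatorname{poly}(n,\log(1/\rho))$ queries and operations suffice to find a candidate with $\ell(t^*)<2(n+1)\rho$.*

**Proof.** Each returned function satisfies $|\ell|\le2n+1$ on $K$. By bisection on its coefficients, compute a rational affine function $\bar\ell$ of encoding length $O(n\log(2n/\rho))$ with $\ell\le\bar\ell\le\ell+\rho/2$ on $K$.

Run the ellipsoid method with the following answers. Give a violated facet inequality of $K$ if $t\notin K$, give $\bar\ell\ge0$ for a cut, and give $\bar\ell\ge2\rho$ for a candidate. Each answer is violated at $t$, so an infeasible system results.

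Let $\Pi$ be the set of points of $K$ at which all the collected functions $\bar\ell$ are nonnegative. It contains $t^*$. Hence at least one candidate was collected, and the sets $\Pi\cap\{\bar\ell\ge2\rho\}$, taken over the candidates, have empty intersection. By Helly's theorem, this is already true of some $k\le n+1$ of them.

Suppose that each of these $k$ functions had maximum at least $2(n+1)\rho$ on $\Pi$. The average of their maximizers would then lie in all $k$ sets, a contradiction. So some candidate has $\max_\Pi\bar\ell<2(n+1)\rho$. Solving one rational linear program per candidate finds it, and it satisfies $\ell(t^*)\le\max_\Pi\bar\ell$. ∎

**Proof of Proposition 3.** Dividing $b,\lambda,\varepsilon$ by $\lambda_1$, we may assume $\lambda_1=1$. Then $\|z^*\|\le\sqrt n$. Also $h=\dim E\ge1$, because $\hat z\ne z^*$.

*Coordinates.* Let $z_0$ be the point of least norm in $E$. By Gram–Schmidt, find a basis matrix $V_0$ of $E-z_0$ whose columns are orthogonal and have maximum norm one. Apply Cholesky elimination to the positive definite matrix $V_0^\top Q^+V_0$, always pivoting on the largest diagonal entry. After reordering the columns of $V_0$, this gives

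$$V_0^\top Q^+V_0=L\operatorname{Diag}(d)L^\top,\qquad d>0,$$

where $L$ is unit lower triangular and $|L_{ij}|\le1$. The entries of $L^{-1}$ are therefore at most $2^n$ in magnitude. With $V=V_0L^{-\top}$ and $\hat z=z_0+V\hat t$, we have

$$\psi(z_0+Vt)=\psi(\hat z)+\tfrac12\sum_id_i(t_i-\hat t_i)^2.$$

Write $z^*=z_0+V_0u=z_0+Vt^*$. Then $\|u\|\le\|V_0u\|\le\|z^*\|\le\sqrt n$ and $t^*=L^\top u$, so $t^*\in[-n,n]^h$. Moreover,

$$\|V^\top s\|_1\le H:=n^32^n\qquad\text{for all }s\in\{0,\pm1\}^n.$$

Neither bound involves $Q$. Let $\rho$ be the largest power of two not exceeding $\varepsilon/(2(n+1)H)$.

*The oracle.* For $j\in I$ and $s\in\mathcal S_j$, put

$$\ell_s(t)=\bigl(\Lambda_j-\langle s,z_0+Vt\rangle\bigr)/H.$$

Then $\|\nabla\ell_s\|_1\le1$ and $\ell_s(t^*)\ge0$. At a query $t$, one sort finds the least of the values $\ell_s(t)$. If it is at most $\rho$, return that $\ell_s$ as a candidate.

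Otherwise the whole box $\|t'-t\|_\infty\le\rho$ maps into $D(E,I)$. Let $t_i^+$ be the point of $[t_i-\rho,t_i+\rho]$ nearest to $\hat t_i$, and put $g_i=d_i(t_i^+-\hat t_i)$. Then $g\ne0$, because $\hat z\notin D(E,I)$. Define

$$\ell(t')=\langle g,t^+-t'\rangle/\|g\|_1.$$

Whenever $g_i\ne0$, we have $t_i^+=t_i-\rho\operatorname{sign}g_i$. Hence $\ell(t)=-\rho$. Convexity and the feasibility of $z_0+Vt^+$ give

$$\langle g,t^*-t^+\rangle\le\psi(z^*)-\psi(z_0+Vt^+)\le0,$$

so $\ell(t^*)\ge0$. Return $\ell$ as a cut.

Lemma 6 now yields $j\in I$ and $s\in\mathcal S_j$ with $\Lambda_j-\langle s,z^*\rangle<2(n+1)H\rho\le\varepsilon$. ∎

The space $E$ is always described by the original data and at most $n$ sign vectors, and the ellipsoid method sees only rounded inequalities. On rational input, all intermediate numbers therefore have polynomial length. So Algorithm 1 is strongly polynomial whenever $\log(\lambda_1/\varepsilon)\le\operatorname{poly}(n)$.

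## 4. Results for the OSCAR and SLOPE models

Conditions (A)–(C) need not be checked in advance. A trial run is abandoned if it exceeds its operation bound or meets an undefined step, and its output is accepted only if it passes the test (2).

### 4.1 Solutions with few clusters

Luo et al. use a low Jacobian rank to reduce the cost of one Newton step. The next theorem shows that a low rank at the solution alone bounds the cost of the whole problem.

**Theorem 7** *Let $r$ be the least number of clusters of a solution of (1). Without knowing $r$, one can compute an exact solution in*

*(a) $O(mn^2)+(n+1)^r\operatorname{poly}(n,\log(\lambda_1/\delta))$ operations, if $\delta>0$;*

*(b) $O(mn^2)+(n+1)^{O(r+1)}$ operations, for arbitrary weights.*

*For each fixed $r$, the algorithm in (b) is strongly polynomial.*

**Proof.** For (a), run Algorithm 1 with $\varepsilon=\delta$ on all sets $X$, in order of increasing size. Let $x^*$ have $r$ clusters. By (4) and Lemma 1, $X=J(x^*)$ satisfies (A)–(C). It is reached within $\sum_{j\le r}\binom nj\le(n+1)^r$ trials. Part (b) is proved in Appendix A. ∎

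For OSCAR with $w_2=w_1/\sqrt n$, as in the benchmarks of Luo et al., we have $\lambda_1/\delta\le2n$. Part (a) then gives $n^{r+O(1)}$ operations for the search, the same order as enumerating the supports of an $r$-sparse Lasso solution.

### 4.2 The Benjamini–Hochberg weights

**Theorem 8** *There is an absolute constant $c_0$ with the following property. Let $n\ge3$ and $k\ge1$ be integers, let $A$ and $b$ be arbitrary, and put $\varepsilon=2^{-kn^{c_0}}$. For all $q\in[1/n,1-1/n]$ outside a set of measure at most $2^{-k}$, Algorithm 1 with $X=[n]$ solves (1) with weights $\lambda(q)$ exactly, in*

$$O(mn^2)+\operatorname{poly}(n,k)$$

*operations. For these $q$, the same holds for all weights $\lambda$ with $\|\lambda-\lambda(q)\|_\infty\le\varepsilon/n$.*

The last clause allows the weights to be rounded to polynomially many bits. A fixed multiplier of the weights, such as a noise level, can be absorbed into $b$. If $q$ is uniformly distributed on the interval, trying $k=1,2,\dots$ solves every instance in an expected $O(mn^2)+\operatorname{poly}(n)$ operations.

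The proof needs a quantitative form of the linear independence of the BH weights as functions of $q$. It is proved in Appendix B.

**Lemma 9** *There is an absolute constant $c_1$ with the following property. If $n\ge3$, $k\ge1$, and $a_0,\dots,a_n$ are real with $\max_{i\ge1}|a_i|=1$, then*

$$\operatorname{meas}\Bigl\{q\in[1/n,1]:\ \Bigl|a_0+\sum_{i=1}^na_i\lambda_i(q)\Bigr|\le2^{-kn^{c_1}}\Bigr\}\le2^{-k}.$$

**Proof of Theorem 8.** Consider all matrices $S$ with columns $s_j(\pi)$, $j\in J$, for some $\pi$ and some $J\subseteq[n]$. Each is determined by the sum of its columns, so there are at most $(2n+1)^n$ of them. Attach affine functions of $\lambda$ to each $S$ as follows.

- If $AS$ is injective, which includes the case $J=\emptyset$, take for every $j\notin J$ and $s\in\mathcal S_j$
$$F(\lambda)=\Lambda_j-\bigl\langle s,\ c-QS(S^\top QS)^{-1}(S^\top c-\Lambda_J)\bigr\rangle.$$
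- Otherwise, fix $v\in\ker AS$ with one entry equal to one, and take $F(\lambda)=v^\top\Lambda_J$.

This family depends only on $A$ and $b$, and has at most $(6n+3)^n$ members.

Suppose that $\delta\ge\varepsilon$ and that $|F(\lambda)|\ge\varepsilon$ for every member. Condition (A) is trivial for $X=[n]$. By Lemma 1, each positive slack is the value of a function of the first kind, so (B) holds. Let $\pi$ sort $z^*$, and let $S$ correspond to $J=\{j:\nu_j=0\}$. If $AS$ were not injective, its function would have the value $\langle z^*,Sv\rangle=0$, since $z^*\in\operatorname{Range}A^\top$. So (C) holds as well.

In each $F$, some $\Lambda_j$ has coefficient one. Writing $F=a_0+\sum a_i\lambda_i$ and $a_{n+1}=0$, this says $a_j-a_{j+1}=1$. Hence $\alpha_F:=\max_{i\ge1}|a_i|\ge1/2$.

Apply Lemma 9 to every $F/\alpha_F$, with $kn^3$ in place of $k$, and take $c_0=c_1+4$. Outside a set of measure at most $(6n+3)^n2^{-kn^3}\le2^{-k}$, every member satisfies $|F(\lambda(q))|\ge4\alpha_F\varepsilon$. If $\|\lambda-\lambda(q)\|_\infty\le\varepsilon/n$, it follows that $|F(\lambda)|\ge3\alpha_F\varepsilon\ge\varepsilon$.

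Finally, $(\Phi^{-1})'\ge2$ shows that the gaps of $\lambda(q)$ are at least $1/n^2$, so those of $\lambda$ are at least $\varepsilon$. Also $\lambda_1=O(\sqrt{\log n})$. Theorem 4 completes the proof. ∎

### 4.3 The OSCAR model with a known permutation

The minimum-norm point problem asks for the point of least Euclidean norm in the convex hull of given points. Linear programming reduces to it in strongly polynomial time (De Loera et al., 2020).

**Theorem 10** *Let $p_2,\dots,p_{n-1}\in\mathbb R^d$ and $W\ge1$ be given, and let $p^*$ be the minimum-norm point of their convex hull. One can construct $A\in\mathbb R^{(d+3)\times n}$ and $b$ in strongly polynomial time such that, for every $(w_1,w_2)\in[1,W]^2$:*

*(a) the identity sorts $z^*$ and an OSCAR solution $x^*$;*

*(b) $p^*$ is obtained from $Ax$, for any solution $x$, by $d$ divisions.*

*If $p^*$ is a convex combination of $r$ of the points, then $x^*$ can be chosen with at most $r+2$ clusters.*

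**Proof.** After a common scaling, assume $\|p_j\|\le1$. Let $N$ have the columns $(p_j,1)$, and let $e$ be the last unit vector of $\mathbb R^{d+1}$. A vector $u\ge0$ minimizes $\|Nu-e\|$ exactly when $Nu=t(p^*,1)$ with $t=1/(1+\|p^*\|^2)$. Fix a sparsest minimizer $u$. Then $\sum u_j\le1$ and $\|Nu-e\|\le1$.

Put $\mu=(0,\tfrac14N^\top(Nu-e),0)\in\mathbb R^n$. Optimality of $u$ gives $\mu\ge0$ and $\sum_j\mu_ju_j=0$. Also $\mu_j\le\sqrt2/4<1/2$.

Let $v_i=n-i$, let $T=3(W+n)$, and let $\bar x=B^{-1}(T,0,\dots,0,T)^\top$. With $B'$ denoting rows $2,\dots,n-1$ of $B$, set

$$A=\begin{pmatrix}\mathbf 1^\top\\ v^\top\\ \tfrac12NB'\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1^\top\bar x\\ v^\top\bar x\\ \tfrac12e\end{pmatrix}.$$

Define $x^*=B^{-1}(T+\alpha,u,T+\beta)^\top$, where $\alpha$ and $\beta$ are determined by

$$\mathbf 1^\top(\bar x-x^*)=w_1,\qquad v^\top(\bar x-x^*)=w_2.$$

These equations prescribe $\alpha+n\beta$ and $\alpha+n\beta/2$, both with values in $[-(W+n),0]$. Hence $\alpha,\beta\ge-2(W+n)$ and $Bx^*\ge0$. So the identity sorts $x^*$, which has $|\operatorname{supp}u|+2$ clusters.

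Now $z=A^\top(b-Ax^*)=\lambda-B^\top\mu$. We have $z_i-z_{i+1}\ge w_2-2\mu_i\ge0$ and $z_n\ge w_1$. Thus the identity sorts $z$, and $\|z\|_{(j)}=\Lambda_j-\mu_j\le\Lambda_j$. Also

$$\langle z,x^*\rangle=\lambda^\top x^*-\mu^\top Bx^*=\kappa_\lambda(x^*).$$

Hence (2) holds. For every solution $x$, the last block of $Ax$ is $\tfrac t2(p^*,1)$, which proves (b). ∎

Consequently, an analogue of Corollary 5 with $\pi$ given in place of $P$ would yield a strongly polynomial algorithm for linear programming. An analogue of Theorem 8 for random $(w_1,w_2)$ would yield a randomized one. In this construction the slacks $\mu_j$ do not move with $(w_1,w_2)$, which is the behavior that Lemma 9 excludes for the BH weights.

## 5. Discussions

For separated weights, the obstacle to solving (1) in strongly polynomial time lies in the cluster sizes. Signs, ranks and cluster memberships can be recovered from them at a cost independent of conditioning. The sizes can be enumerated when the Jacobian has low rank, and need not be guessed at all for most BH levels.

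These results concern exact arithmetic. The polynomials have high degree, and no practical advantage over the method of Luo et al. is claimed. I have not obtained a bound of the form $\chi(r)\operatorname{poly}(m,n)$ for OSCAR. By Theorem 10, it would give such a bound for the minimum-norm point problem in terms of the support size of its solution.

## Appendix A. Proof of Theorem 7(b)

Test $x=0$ first, and then try $r=1,2,\dots$ with an operation limit on each trial. It suffices to analyze the correct value of $r$.

*Lifting to an integer point.* Take $x^*$ and $S$ from Lemma 1, and let $\Delta=\det(S^\top QS)>0$. By Cramer's rule, $\Delta$ and the entries of $\Delta x^*$ are homogeneous polynomials of degree $r$ in the entries of $Q$, $c$ and $\Lambda$. Their coefficients are integers of magnitude at most $R=r\cdot r!\,(2n^2)^r$.

Compute the vector $w$ of the values of all monomials of degree $r$ in these entries. Then there is an integer matrix $Y^*$, with at most $(n+1)^{2r+1}$ entries, each bounded by $R$, such that

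$$Y^*w=(\Delta x^*,\Delta).$$

For any matrix $Y$ of this shape, write $Yw=(\xi(Y),\tau(Y))$. A query $Y$ produces either a solution of (1), or a linear functional that is strictly smaller at $Y^*$ than at $Y$:

- If $\tau(Y)\le0$, use $-\tau$.
- Otherwise test $x=\xi(Y)/\tau(Y)$ by (2). If the test fails, compute $g\in\partial f(x)$ by sorting and use $Y'\mapsto\langle g,\xi(Y')-\tau(Y')x\rangle$. This vanishes at $Y$, and its value at $Y^*$ is at most $\Delta(f(x^*)-f(x))<0$.

*Finding the integer point.* The rest is the dimension reduction technique of Grötschel et al. (1988); see also Jiang (2022). It uses two results.

1. Let $u^*$ lie in a known ball of $\mathbb R^h$. Suppose that for rational $u$ and $\eta>0$ an oracle gives a rational $a$ with $\|a\|_\infty=1$ and $\langle a,u^*-u\rangle\le\eta$. Then a rational ellipsoid containing $u^*$, of volume below any prescribed rational bound, can be computed in oracle-polynomial time (Grötschel et al., 1988, Theorem 3.2.1).
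2. For a rational positive definite matrix $G$ of order $h$, a nonzero $v\in\mathbb Z^h$ with $v^\top Gv\le2^{(h-1)/2}(\det G)^{1/h}$ can be computed in polynomial time (Lenstra et al., 1982).

Maintain integer equations, satisfied by $Y^*$, that express $Y$ as an affine function of $h$ of its entries, collected in a vector $u$. The corresponding vector $u^*$ is integral and bounded by $R$. The functionals above are nonconstant in $u$, because they separate the query from $u^*$. Normalizing their gradients and rounding by bisection implements the oracle in the first result.

Unless a solution appears earlier, compute an ellipsoid $\{u:(u-\bar u)^\top G^{-1}(u-\bar u)\le1\}$ containing $u^*$, of volume at most $(h2^{h+1})^{-h}$. The unit ball has volume at least $h^{-h}$, so $(\det G)^{1/(2h)}\le2^{-h-1}$. The second result then gives a nonzero integer vector $v$ with

$$|\langle v,u^*-\bar u\rangle|\le\sqrt{v^\top Gv}\le\tfrac14.$$

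Thus $\langle v,u^*\rangle$ is the integer nearest to $\langle v,\bar u\rangle$, and this equation eliminates one entry. Once all entries are eliminated, $Y^*$ is known, and so is $x^*$.

Each equation has length polynomial in $h$ and $\log R$, independently of the earlier equations and of the data. Hence the number of operations and the lengths of all queries are $(n+1)^{O(r)}$. On rational input and for fixed $r$, all intermediate numbers have polynomial length. ∎

## Appendix B. Proof of Lemma 9

Let $F(q)=a_0+\sum a_i\lambda_i(q)$. Divide $[1/n,1]$ into $4n-4$ closed intervals of length $\theta=1/(4n)$, and let $U$ be one of them. It suffices to show that the set in the lemma meets $U$ in measure at most $2^{-k}\theta$. All implied constants below are absolute.

*Analytic continuation.* Let $\varphi=\Phi'$. For $\operatorname{Re}w\ge0$,

$$|1-\Phi(w)|=\Bigl|\varphi(w)\int_0^\infty e^{-wt-t^2/2}\,dt\Bigr|\le2|\varphi(w)|.$$

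By symmetry, $|\Phi(w)|\le2|\varphi(w)|$ for $\operatorname{Re}w\le0$. Hence every analytic continuation of $g=\Phi^{-1}$ satisfies

$$|g'(p)|\le2/\min(|p|,|1-p|). \tag{6}$$

Along a rectifiable path avoiding $0$ and $1$, the function $g$ therefore has a finite limit at any first point where continuation might fail. As $\varphi$ has no zeros, a local inverse of $\Phi$ continues it past that point. By the monodromy theorem, $g$ is holomorphic on $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$.

Put $q_0=0$ and $q_i=2n/i$. These points are at least $2/n$ apart, and $\lambda_i(q)=-g(q/q_i)$. So

$$|\lambda_i'(q)|\le2/\min(|q|,|q-q_i|). \tag{7}$$

*A lower bound for $F'$ on $U$.* For real $w\ge0$ we have $1-\Phi(w)\ge\varphi(w+1)\ge\varphi(w)^2/4$. Thus $g'(1-\zeta)\ge1/(2\sqrt\zeta)$ for $0<\zeta\le1/4$. By (6) and Cauchy's estimate, $|g''|\le16/\zeta^2$ within distance $\zeta/4$ of $1-\zeta$. Therefore

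$$|g'(1-\zeta+\mathrm i\zeta^2)|\ge1/(2\sqrt\zeta)-16.$$

Choose $j\ge1$ with $|a_j|=1$. Let $\zeta=n^{-C}$ for a large absolute constant $C$, and put $q^\circ=q_j(1-\zeta+\mathrm i\zeta^2)$. Then $|q^\circ-q_j|\le1/n$, so (7) gives $|\lambda_i'(q^\circ)|\le2n$ for $i\ne j$. Hence

$$|F'(q^\circ)|\ge\frac{1/(2\sqrt\zeta)-16}{2n}-2n^2\ge1.$$

On the upper half-plane, define

$$G(q)=F'(q)\prod_{i=0}^n\frac{q-q_i}{q+2n\mathrm i}.$$

Each factor has modulus at most $\min(2,|q-q_i|/(2n))$. With (7), this gives $|G|\le2^n$. Moreover $|G|\le2^{n+1}|F'|$ on $U$, and $|G(q^\circ)|\ge n^{-O(n)}$.

By the Poisson formula, the harmonic measure $\omega$ of $U$ at $q^\circ$ is at least $n^{-O(1)}$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|G(q^\circ)|\le(\sup_U|G|)^\omega(\sup|G|)^{1-\omega}$. Consequently, for an absolute integer $c_2\ge1$,

$$\sup_U|F'|\ge2^{-n^{c_2}}. \tag{8}$$

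*Interpolation.* Let $K=n^{c_2+2}$ and $\eta=2^{-12kK}$. Suppose that $|F|\le\eta$ on a subset of $U$ of measure greater than $2^{-k}\theta$. That subset contains $2K+2$ points with consecutive gaps at least $h=2^{-k}\theta/(2K+2)$.

Group these points into consecutive pairs. The mean value theorem gives $K+1$ nodes in $U$, again with gaps at least $h$, at which $|F'|\le2\eta/h$. On $U$, the Lagrange interpolant of $F'$ at these nodes is bounded by

$$\frac{2\eta}{h}\sum_{i=0}^K\frac{(\theta/h)^K}{i!\,(K-i)!}=\frac{2\eta}{h}\,\frac{(2\theta/h)^K}{K!}\le\eta n2^{11kK}\le n2^{-K},$$

where we used $(K+1)^K/K!\le e^K$.

By (7), $|F'|\le4n^2$ within complex distance $2\theta$ of $U$. Cauchy's estimate therefore bounds the interpolation remainder on $U$ by $4n^22^{-K-1}$. Hence $\sup_U|F'|\le3n^22^{-K}$, contradicting (8). The lemma follows with $c_1=c_2+5$. ∎
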